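# Optimal Noise Exponents for the Data-Driven Maximum Sampling Interval of Discrete-Time LTI Systems with Harmonic Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how the largest tolerable bound on time-varying sampling intervals grows as the noise level $\varepsilon$ of pre-collected data tends to zero. The plants are controllable and undamped, and their frequencies are nonzero integer multiples of one fundamental. The results hold for almost every fundamental, and for well-conditioned data whose noise meets its bound with a fixed margin. Over all causal controllers with a zero-order hold, the optimal order is $\varepsilon^{-1/(r+1)}$, where $r=\max\{\nu,2\}$ and $\nu$ is the controllability index of the underlying continuous-time system. A static nonlinear feedback attains it. For single-input plants of order $n$, this order is $\varepsilon^{-1/(n+1)}$, whereas the optimal order for static linear gains is $\varepsilon^{-1/(2n+1)}$. For the same single-input plants, looped-functional conditions with a common quadratic Lyapunov function certify only a bounded interval, even with an exact model.

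## I. Introduction

In a networked control loop, packet losses and scheduling make the time between control updates irregular. The largest bound on this time under which stability is retained is called the maximum sampling interval (MSI). Many methods estimate it from a model [2], and looped-functionals [3] are among the most effective.

When only noisy data are available, one controller has to stabilize every plant consistent with them [4], [5]. Data-driven MSI estimates have been obtained through robust control and switched systems [6], [7], and recently through looped-functionals under input saturation [8]. Wang et al. [1] developed a discrete-time looped-functional (DLF) for event- and self-triggered control. Their Table III lists the interval certified after optimizing a linear gain, and this interval grows as the noise decreases. Their Remark 4 proposes to reduce conservatism further by adding multiple-summation terms.

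These conditions are sufficient only, so they do not tell *how long an interval the data can support, or whether a linear gain can reach it*. Exact noise limits are known for scalar stabilization with an update at every step [9]. We know of no published matching bounds for the growth of the MSI on the plants studied here.

We answer both questions for undamped plants with harmonic frequencies. Examples are modal truncations of a uniform string or a lossless transmission line. Under the assumptions of Section II, and up to logarithmic factors, the contributions are as follows.

**c1)** For any order and any number of inputs, no causal controller with a zero-order hold tolerates intervals beyond order $\varepsilon^{-1/(r+1)}$. There is a static nonlinear feedback that attains this order (Theorems 1 and 2).

**c2)** For one input, no DLF with a common quadratic Lyapunov part certifies a range of intervals from $1$ up to the Nyquist interval, whatever terms are added to it (Theorem 3).

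**c3)** For one input, the best static linear gain attains exactly the order $\varepsilon^{-1/(2n+1)}$, by any method of analysis (Theorem 4). For large $n$, nonlinear feedback therefore nearly squares the MSI.

Several ideas come from earlier work. Dissipative feedback was used for neutrally stable plants with intermittent actuation in [10]. That nonlinear feedback can outperform linear feedback on uncertain linear plants is known [11]. Our controller is a non-Euclidean projection in the spirit of Bregman [12]. The limit for linear gains uses Heine's formulas [13] and a Chetaev function.

Section II describes the setting. Section III treats arbitrary controllers, and Section IV treats linear gains. Section V gives an example, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i$ is the imaginary unit. The *phase* of an integer $t$ is $t\theta$ modulo $2\pi$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the true plant and on the constants in Assumptions 1 and 2, never on $\varepsilon$, $h$ or the controller. We write $\mathcal L:=\log(1/\varepsilon)$.

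## II. Preliminaries

Consider the sampled-data system
$$x(t+1)=Ax(t)+Bu_k,\qquad t_k\le t<t_{k+1},\tag{1}$$
with $x\in\mathbb R^n$, $u_k\in\mathbb R^m$, $t_0=0$, and integer intervals $s_k:=t_{k+1}-t_k$. A *causal controller* chooses $u_k$ as any function of $t_0,\dots,t_k$ and $x(t_0),\dots,x(t_k)$. In particular, it does not know $s_k$. The true plant is $(A_*,B_*)$.

**Assumption 1 (Harmonic modes).** $A_*=e^{\theta S}$, where $S$ is real and invertible, $e^{2\pi S}=I$, and $(S,B_*)$ is controllable. For some $b\ge0$ and $C_0\ge1$, and all integers $s\ge1$,
$$\operatorname{dist}(s\theta,2\pi\mathbb Z)\ge\frac1{s\psi(s)},\qquad \psi(s):=C_0\log^b(s+2).\tag{2}$$

By the Borel–Cantelli lemma, almost every $\theta$ satisfies (2) with $b=2$. If $\theta/2\pi$ is a quadratic irrational, one may take $b=0$.

The eigenvalues of $S$ are $\mathrm ij$ with nonzero integers $j$. Let $d$ be the largest $|j|$, and put
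$$\nu:=\min\{l:\operatorname{rank}[B_*\ SB_*\ \cdots\ S^{l-1}B_*]=n\},\qquad r:=\max\{\nu,2\}.$$
For one input, $\nu=r=n$.

An offline experiment of length $T$ gives data matrices with $X_+=A_*X+B_*U+W$. With a noise bound of the form used in the example of [1], the set of consistent plants is
$$\Sigma:=\{(A,B):\|X_+-AX-BU\|\le\varepsilon\sqrt T\}.$$

**Assumption 2 (Data).** The matrix $Z:=[X^\top\ U^\top]^\top$ satisfies $c_-^2TI\preceq ZZ^\top\preceq c_+^2TI$, and $\|W\|\le c_w\varepsilon\sqrt T$. The constants $c_\pm>0$ and $c_w<1$ do not depend on $\varepsilon$.

Both assumptions are in force throughout. The data enter only through the next lemma.

**Lemma 1 (Consistent plants).** $\Sigma$ contains the ball of radius $(1-c_w)\varepsilon/c_+$ around $[A_*\ B_*]$. It is contained in the concentric ball of radius $2\varepsilon/c_-$.

*Proof.* With $\Delta=[A\ B]-[A_*\ B_*]$, consistency means $\|W-\Delta Z\|\le\varepsilon\sqrt T$. Apply the triangle inequality and $c_-\sqrt T\|\Delta\|\le\|\Delta Z\|\le c_+\sqrt T\|\Delta\|$. ∎

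**Definition 1 (MSI).** A controller *tolerates* $h$ if $x(t)\to0$ for every plant in $\Sigma$, every $x(0)$, and every sequence with $1\le s_k\le h$. Let $H$ be the supremum of the integers $h$ tolerated by some causal controller. Let $H_{\rm lin}$ be the corresponding supremum for the controllers $u_k=Kx(t_k)$.

Since $\{e^{\varphi S}\}$ is a compact group, we choose coordinates in which $S$ is skew-symmetric. This changes the radii in Lemma 1 only by constant factors. Define
$$F:=(I-A_*)^{-1}B_*,\qquad z_k:=x(t_k)-Fu_k.$$
Our impossibility results use the plants $A_\zeta:=e^\zeta A_*$, $B_\zeta:=(I-A_\zeta)F$. They belong to $\Sigma$ for $0\le\zeta\le c\varepsilon$, and they satisfy
$$x(t_{k+1})=e^{\zeta s_k}e^{s_k\theta S}z_k+Fu_k.\tag{3}$$

**Lemma 2 (Density of phases).** There is a constant $C_1$ with the following property. For $h\ge2$, any $\lfloor h/2\rfloor$ consecutive integers include one whose phase is within $\delta_h:=C_1\psi(h)/h$ of a prescribed point.

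*Proof.* Let $Q=\lfloor h/2\rfloor$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q$ and $|q\theta-2\pi p|\le2\pi/Q$. By (2), $q\ge Q/(2\pi\psi(h))$. The phases of $q$ consecutive integers approximate all points of a translated grid of spacing $2\pi/q$ to within $2\pi/Q$. Hence every point is within $3\pi/q$ of one of these phases. ∎

## III. Arbitrary Causal Control

We first bound $H$ from above. We then reduce achievability to a convexity property of a norm, and construct such a norm.

### A. A limit for every controller

**Theorem 1 (Universal limit).** For small $\varepsilon$,
$$H\le C\varepsilon^{-1/(r+1)}\mathcal L^{b}.$$

*Proof.* Let $h$ be large and $\delta=\delta_h$. We show that no controller handles the single plant $(A_\zeta,B_\zeta)$ with $\zeta=C\delta^r/h$. This plant lies in $\Sigma$ when $h=\lceil C'\varepsilon^{-1/(r+1)}\mathcal L^b\rceil$ and $C'$ is large, so the theorem follows.

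*Case $\nu\ge2$.* The matrix $S(I-A_*)^{-1}$ is invertible and commutes with $S$. Hence there is a row vector $q\ne0$ with $qS^lF=0$ for $1\le l\le\nu-1$. Put
$$o_k(\varphi):=qe^{\varphi S}z_k,\qquad a_k:=\max_\varphi o_k(\varphi).$$
The function $o_k$ is a trigonometric polynomial of degree at most $d$ with zero mean. A nonzero polynomial of this kind has a positive maximum. By compactness, $\max|o_k^{(\nu)}|\le Ca_k$.

From (3),
$$o_{k+1}(\varphi)+qFu_{k+1}=e^{\zeta s_k}o_k(\varphi+s_k\theta)+qFu_k+v(\varphi),\tag{4}$$
where $v(\varphi):=q(I-e^{\varphi S})F(u_{k+1}-u_k)$. The function $v$ and its first $\nu-1$ derivatives vanish at $0$. Differentiating (4) bounds $v^{(\nu)}$, so Taylor's theorem gives
$$|v(\varphi)|\le\beta\,(a_{k+1}+e^{\zeta s_k}a_k)\quad\text{for }|\varphi|\le\delta,\qquad\beta:=C\delta^\nu .$$

Once $u_k$ has been chosen, use Lemma 2 to select $s_k\in[h/2,h]$ whose phase is within $\delta$ of a maximizer of $o_k$. Evaluate (4) at the $\varphi\in[-\delta,\delta]$ for which $\varphi+s_k\theta$ is that maximizer. This yields
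$$qFu_{k+1}+(1+\beta)a_{k+1}\ge qFu_k+(1-\beta)e^{\zeta s_k}a_k .$$
For a suitable $\zeta=C\delta^\nu/h$, we have $(1-\beta)e^{\zeta h/2}\ge1+\beta$. Then $\Xi_k:=qFu_k+(1+\beta)a_k$ is nondecreasing.

Choose $x(0)$ with $qx(0)=1$, so that $\Xi_0\ge1$. If $x(t)\to0$, then (1) gives $B_\zeta u_k\to0$. Hence $Fu_k\to0$, $z_k\to0$ and $\Xi_k\to0$, a contradiction.

*Case $\nu=1$.* Let $qS=\mathrm ijq$ with $q\ne0$ and $j>0$, and let $\lambda=e^{\zeta+\mathrm ij\theta}$. By (3),
$$qx(t_{k+1})=qx(t_k)+(\lambda^{s_k}-1)qz_k .$$
Lemma 2 gives integers in $[h/2,h]$ with phases in each of the arcs $[0,2\delta]$, $[-2\delta,0]$, $\pi/j+[0,2\delta]$ and $\pi/j+[-2\delta,0]$.

For a suitable $\zeta=C\delta^2/h$, the first two powers $\lambda^s$ have real part at least $1$, and the last two have negative real part. The segment joining each pair meets the real axis. Hence $1$ lies in the convex hull of the four powers. By convexity, one of the four intervals gives $|qx(t_{k+1})|\ge|qx(t_k)|$. Choosing such an interval at every step prevents convergence when $qx(0)\ne0$. ∎

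**Remark 1 (Learning does not help).** The proof uses one time-invariant plant that does not depend on the controller. The bound therefore persists even if the controller identifies the plant exactly during operation.

### B. Norm-minimizing feedback

Introduce
$$\xi_k:=\begin{bmatrix}z_k\\u_k\end{bmatrix},\qquad R(\varphi):=\operatorname{diag}\{e^{\varphi S},I_m\},\qquad E:=\begin{bmatrix}-F\\I_m\end{bmatrix}.$$
For the true plant, holding the input multiplies $\xi_k$ by the orthogonal matrix $R(s_k\theta)$. An update then adds a vector from the range of $E$.

With each $y\in\mathbb R^{n+m}$ associate the function $y(\varphi):=E^\top R(\varphi)y$. Its components $y_i(\varphi)$, $1\le i\le m$, are trigonometric polynomials of degree at most $d$. The matrix $[SF\ \cdots\ S^\nu F]$ has rank $n$, so the derivatives of orders $0,\dots,\nu$ at $\varphi=0$ determine $y$. By rotation invariance, there is $c_0>0$ such that
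$$\max_{i,\ 0\le l\le\nu}|y_i^{(l)}(\varphi)|\ge c_0\|y\|\quad\text{for all }\varphi.\tag{5}$$

For the rest of this section, let $h\ge2$ and set
$$L:=2dm,\qquad\delta:=\frac1{3Lh\psi(Lh)}.$$
By (2), the phases of any $L+1$ consecutive updates are at least $3\delta$ apart. For a scalar or vector function $f$, let $|f|_\varphi$ be the largest absolute value of its components on the *window* $[\varphi-\delta,\varphi+\delta]$.

**Lemma 3 (Window estimates).** There is $\tau_0>0$ such that the following hold for every real trigonometric polynomial $f\ne0$ of degree at most $d$, uniformly in $\varphi$ and $\delta\le1$.

1. $\delta^l|f^{(l)}|_\varphi\le C|f|_\varphi$ for $l\le r$.
2. $\int_{\varphi-\delta}^{\varphi+\delta}f^2\ge c\delta|f|_\varphi^2$.
3. If $|f(\varphi)|\le\tau_0|f|_\varphi$, then $f$ has a complex zero within $\delta$ of $\varphi$.

*Proof.* The function $\hat f(t)=f(\varphi+\delta t)$ solves $\partial_t\prod_{j=1}^d(\partial_t^2+j^2\delta^2)\hat f=0$. As $\delta$ ranges over $[0,1]$, the solutions with maximum modulus $1$ on $[-1,1]$ form a compact family of nonzero entire functions. This gives 1) and 2). Statement 3) follows from compactness and Hurwitz's theorem. ∎

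Combining (5) with statement 1) gives
$$|y|_\varphi\ge c\delta^\nu\|y\|\ge c\delta^r\|y\|.\tag{6}$$
Fix $\tau\in(0,1]$ with $(1+\tau)^L-1\le\tau_0$.

**Definition 2 (Window modulus).** Let $N$ be a norm on $\mathbb R^{n+m}$ that is invariant under every $R(\varphi)$ and satisfies $\|y\|\le N(y)\le2\|y\|$. It has *modulus* $\omega\in(0,1/2]$ if
$$N(y)=N(\tilde y)=1,\quad N\Big(\frac{y+\tilde y}2\Big)\ge1-\omega\quad\Longrightarrow\quad|\tilde y-y|_\varphi\le\tau|y|_\varphi\ \text{ for all }\varphi.$$

Let $V$ be the dual norm of $N$, and consider the static feedback
$$u_k\in\arg\min_u V\left(\begin{bmatrix}x(t_k)-Fu\\u\end{bmatrix}\right).\tag{7}$$

**Lemma 4 (Contraction).** If $N$ has modulus $\omega$ and $h\varepsilon\le c\omega$, then (7) tolerates $h$. The closed loop is exponentially stable, uniformly over $\Sigma$ and over the interval sequences.

*Proof.* Write $V_k=V(\xi_k)$, so that $c\|x(t_k)\|\le V_k\le C\|x(t_k)\|$. The origin is invariant, so assume $V_k>0$.

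For a plant in $\Sigma$ and $s\le h$, we have $\|A^s\|\le(1+C\varepsilon)^h\le C$. Under the held input, the trajectory of the true plant from $x(t_k)$ is bounded by $CV_k$. The actual trajectory differs from it by at most $Ch\varepsilon V_k$. Thus $\|x(t)\|\le CV_k$ between updates, and
$$\xi_{k+1}=R(s_k\theta)\xi_k+\Delta_k+E(u_{k+1}-u_k),\qquad V(\Delta_k)\le\varrho V_k,\tag{8}$$
with $\varrho:=Ch\varepsilon\le\omega/(4L)$. Minimality in (7) gives $V_{k+1}\le(1+\varrho)V_k$.

The optimality condition for (7) provides a vector $\eta_k$ with
$$N(\eta_k)=1,\qquad\eta_k^\top\xi_k=V_k,\qquad E^\top\eta_k=0.$$
Put $\varphi_k=t_k\theta$ and $y^k=R(-\varphi_k)\eta_k$. Then $y^k(\varphi_k)=0$. Pairing $y^k+y^{k+1}$ with $R(-\varphi_k)\xi_k$ and using (8) gives
$$N\Big(\frac{y^k+y^{k+1}}2\Big)\ge\frac12\Big(1+\frac{V_{k+1}}{V_k}-\varrho\Big).$$

Suppose $V_{k+1}\ge(1-\omega)V_k$ for $L$ consecutive indices, relabeled $0,\dots,L-1$. Definition 2 then gives $|y^k-y^0|_\varphi\le\tau_0|y^0|_\varphi$ for all $k\le L$ and all $\varphi$. Hence every component of $y^0(\varphi_k)$ has absolute value at most $\tau_0|y^0|_{\varphi_k}$.

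By Lemma 3, the component attaining $|y^0|_{\varphi_k}$ has a zero within $\delta$ of $\varphi_k$. These $L+1$ discs are disjoint modulo $2\pi$. However, the nonzero components of $y^0$ have at most $2dm=L$ zeros in total, a contradiction.

Therefore $V_{k+L}\le(1-\omega)(1+\varrho)^{L-1}V_k\le e^{-\omega/2}V_k$ for every $k$. ∎

### C. A norm that attains the limit

The Euclidean norm has modulus $c\delta^{2\nu}$, as shown in Section IV-C. To do better, we add curvature where the function $y(\cdot)$ is nearly flat.

**Lemma 5 (Norm construction).** With $\ell:=\log(1/\delta)$, there is a norm of modulus $c\delta^r/\ell^2$.

*Proof.* *Step 1: Construction.* Let $G$ be the even function with
$$G(0)=G'(0)=0,\qquad G''(t)=\frac1{\ell(|t|+\delta^r)}.$$
On bounded sets, $G$ and $G'$ are bounded independently of $\delta$. For a vector argument, $G$ denotes the sum over the components.

Let $\mu$ be the measure on $[-1,1]$ with density $1/(\ell(|t|+\delta))$. Its mass is at most $C$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, with $\chi(t)=0$ for $|t|\le c_0/8$ and $\chi(t)=1$ for $|t|\ge c_0/4$. For $\|y\|<2$, define
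$$\Psi(y):=\|y\|^2+\gamma\int_0^{2\pi}G(y(t))\,dt+\gamma\sum_{(i,a)}\chi\big(y_i^{(r)}(a)\big)\int G(y(a+t))\,d\mu(t).$$
The sum runs over the components $i$ and the simple real zeros $a$ of $y_i^{(r-1)}$ modulo $2\pi$. It has at most $L$ terms. The function $\Psi$ is even and invariant under $R(\cdot)$.

A zero with nonzero weight satisfies $|y_i^{(r)}(a)|\ge c_0/8$, and so does any limit of such zeros. By the implicit function theorem, the sum therefore runs locally over smooth branches $a(y)$ whose first and second derivatives are bounded. Hence $\Psi$ is $C^2$ with bounded gradient.

In the second derivative of the last two terms along a direction $v$, everything that does not contain $G''$ is $O(\gamma\|v\|^2)$. Fix $\gamma>0$, independently of $\delta$, so small that $0\le\Psi(y)-\|y\|^2\le1/4$ and
$$\begin{aligned}v^\top\nabla^2\Psi(y)v\ge{}&\|v\|^2+\gamma\sum_{i'}\int_0^{2\pi}G''(y_{i'})\,v_{i'}^2\,dt\\&+\gamma\sum_{(i,a)}\chi\big(y_i^{(r)}(a)\big)\sum_{i'}\int\big[G''(y_{i'})(v_{i'}+\dot a\,y_{i'}')^2\big](a+t)\,d\mu(t).\end{aligned}\tag{9}$$
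Here $\dot a$ is the derivative of $a(y)$ along $v$, so $|\dot a|\le C\|v\|$.

The set $\{\Psi\le1\}$ is thus a symmetric, invariant convex body lying between the balls of radii $\sqrt3/2$ and $1$. Let $N$ be the norm with this unit ball.

*Step 2: Curvature on every window.* We claim that, for $1/2\le\|y\|\le1$ and all $v$ and $\varphi$,
$$v^\top\nabla^2\Psi(y)v\ge c\,\frac{\delta^r}{\ell^2}\,\frac{|v|_\varphi^2}{Y^2},\qquad Y:=|y|_\varphi.\tag{10}$$
By (6), $Y\ge c\delta^r$. Hence $G''(y_{i'})\ge c/(\ell Y)$ on the window. Let $c_1$ be a small constant.

If $Y\ge c_1\delta^{r-1}$, then by Lemma 3 the first sum in (9) is at least $c\delta|v|_\varphi^2/(\ell Y)$. This proves (10) in this case.

Suppose $Y<c_1\delta^{r-1}$. By Lemma 3, all derivatives of $y$ of order below $r$ are at most $CY/\delta^{r-1}\le Cc_1$ in absolute value at $\varphi$. For small $c_1$, (5) then gives a component with $|y_i^{(r)}(\varphi)|\ge c_0/2$. Since $y_i^{(r+1)}$ is bounded, $y_i^{(r-1)}$ has a zero $a$ of weight $1$ with
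$$|a-\varphi|\le CY/\delta^{r-1}\le1/2.$$

On the window, the density of $\mu$ translated to $a$ is at least $c\delta^{r-1}/(\ell Y)$. By Lemma 3, the term $(i,a)$ in (9) is at least
$$c\,\frac{\delta^r}{\ell^2}\,\frac{|v+\dot a\,y'|_\varphi^2}{Y^2}.$$
Also $|y'|_\varphi\le CY/\delta$. Since $r\ge2$,
$$\frac{\delta^r}{\ell^2}\,\frac{|\dot a\,y'|_\varphi^2}{Y^2}\le C\delta^{r-2}\|v\|^2\le C\|v\|^2 .$$
These two estimates, the term $\|v\|^2$ in (9), and the triangle inequality give (10).

*Step 3: The modulus.* Let $y,\tilde y$ satisfy the premise of Definition 2, and put $v=\tilde y-y$. Their midpoint is within $C\omega$ of the surface $\Psi=1$. Therefore
$$\frac18\min_{0\le t\le1}v^\top\nabla^2\Psi(y+tv)v\le1-\Psi\Big(\frac{y+\tilde y}2\Big)\le C\omega .$$
By (9), $\|v\|^2\le C\omega$. For small $\omega$, the whole segment thus lies where (10) applies, and
$$|v|_\varphi\le C\sqrt{\omega\ell^2/\delta^r}\,\big(|y|_\varphi+|v|_\varphi\big).$$
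Taking $\omega=c\delta^r/\ell^2$ with $c$ small gives $|v|_\varphi\le\tau|y|_\varphi$. ∎

**Theorem 2 (Optimal exponent for causal control).** For small $\varepsilon$,
$$c\,\varepsilon^{-1/(r+1)}\mathcal L^{-b-1}\le H\le C\varepsilon^{-1/(r+1)}\mathcal L^{b}.$$
The lower bound is achieved, with exponential stability, by a static feedback of the form (7).

*Proof.* By Lemmas 4 and 5, $h$ is tolerated whenever $\varepsilon h^{r+1}\psi(h)^r\log^2h\le c$. This holds for $h=\lfloor c\varepsilon^{-1/(r+1)}\mathcal L^{-b-1}\rfloor$. The upper bound is Theorem 1. ∎

**Remark 2 (Scope).** Theorem 2 concerns informativity in the sense of [4]: it says when one controller exists for all of $\Sigma$. The construction uses $S$ and $F$, and no efficient design from raw data is claimed. The feedback can be combined with any event- or self-triggering rule that has timeout $h$. The upper bound concerns arbitrary interval sequences and does not limit a rule that selects favorable intervals.

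## IV. Linear State-Feedback Control

This section compares Theorem 2 with what looped-functionals certify and with what linear gains achieve. Unless stated otherwise, $m=1$. Under $u_k=Kx(t_k)$, the transition matrix of the true plant over an interval $s$ is
$$M_s:=A_*^s+(I-A_*^s)FK.$$

### A. The looped-functional barrier

**Theorem 3 (Quadratic certificates).** Suppose $P\succ0$ and $M_s^\top PM_s\prec P$ for $s=1,\dots,h$. Then $h<\pi/\alpha$ for every eigenvalue $e^{\mathrm i\alpha}$ of $A_*$ with $0<\alpha<\pi$.

*Proof.* On the real invariant plane of $e^{\pm\mathrm i\alpha}$, write $A_*=e^{\alpha J}$ with $J^2=-I$. On this plane,
$$(I-A_*^s)^{-1}=\tfrac12\big(I+\cot(s\alpha/2)J\big).$$
Choose $y\ne0$ in the plane with $Ky=0$. The matrix $I-M_s=(I-A_*^s)(I-FK)$ is invertible, and
$$x_s:=(I-M_s)^{-1}y=\tfrac12\big(y+\cot(s\alpha/2)\tilde y\big),\qquad\tilde y:=(I-FK)^{-1}Jy.$$
Since $M_sx_s=x_s-y$,
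$$0<x_s^\top(P-M_s^\top PM_s)x_s=\cot(s\alpha/2)\,y^\top P\tilde y .$$
So $\cot(s\alpha/2)$ has the same strict sign for all $s\le h$. It is positive at $s=1$ and nonpositive at $s=\lceil\pi/\alpha\rceil$. ∎

**Remark 3 (Higher-order DLFs).** By [1, Lemma 3], a DLF certifies that its Lyapunov part decreases from one sampling instant to the next. In [1], this part is $x^\top Px$, with one $P$ for the whole range of intervals. For ranges starting at $1$, Theorem 3 therefore applies whatever summation terms are added. It does not cover interval-dependent Lyapunov functions. Theorem 4 below covers every design of a static gain.

### B. Structure of gains that tolerate long intervals

Let $\mathcal J$ consist of $0$ and the integers $j$ for which $\mathrm ij$ is an eigenvalue of $S$. Controllability with one input gives $|\mathcal J|=n+1$. Let $\Pi_j$ be the spectral projectors of $S$, and define
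$$\rho_j:=K\Pi_jF\quad(j\ne0),\qquad\rho_0:=1-KF.$$
Then $\rho_{-j}=\bar\rho_j$ and $\sum_j\rho_j=1$. The rank-one determinant formula gives
$$\det(zI-M_s)=\Phi(z,s\theta)\prod_{j\in\mathcal J}(z-e^{\mathrm ijs\theta}),\qquad\Phi(z,\varphi):=\sum_{j\in\mathcal J}\frac{\rho_j}{z-e^{\mathrm ij\varphi}}.\tag{11}$$

**Lemma 6 (Nearly positive residues).** There is $h_0$ such that, whenever $M_1,\dots,M_{h_0}$ are Schur, every $\rho_j$ is nonzero and satisfies $|\arg\rho_j|\le\pi/(3n+3)$.

*Proof.* Evaluate (11) for $s=1$ at the distinct points $e^{\mathrm ij\theta}$. A monic Schur polynomial of degree $n$ is nonzero and bounded by $2^n$ on the unit circle. Hence $0<|\rho_j|\le C$.

Take any sequence of gains for which $M_1,\dots,M_h$ are Schur, with $h\to\infty$. Along a subsequence, $\rho_j\to p_j$ and $\rho_j/|\rho_j|\to\varpi_j$, where $\sum_jp_j=1$. It suffices to prove that every $\varpi_j$ equals $1$.

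Let $\Phi_\infty$ be $\Phi$ with the weights $p_j$. Every real $\varphi$ is a limit of phases of integers $s\le h$. By Hurwitz's theorem, $\Phi_\infty(\cdot,\varphi)$ has no zero in $|z|>1$.

*The $p_j$ are real.* As $\varphi\to0$,
$$\mathrm i\varphi\,\Phi_\infty(1+\mathrm i\varphi w,\varphi)\to\sum_j\frac{p_j}{w-j}$$
locally uniformly for nonreal $w$. A nonreal zero $w_0$ of the limit would give a zero of $\Phi_\infty$ in $|z|>1$ for small $\varphi$ with $\varphi\operatorname{Im}w_0<0$. Hence the monic polynomial $\sum_jp_j\prod_{j'\ne j}(w-j')$ has only real zeros. Its coefficients are real, and so are the $p_j$.

*The $p_j$ are nonnegative.* Fix any $\varphi$ for which the points $\lambda_j=e^{\mathrm ij\varphi}$ are distinct, and let
$$\Theta(z):=2z\Phi_\infty(z,\varphi)=1+\sum_jp_j\frac{z+\lambda_j}{z-\lambda_j}.$$
On the unit circle, $\operatorname{Re}\Theta=1$ away from the poles. Thus $1/\Theta$ is analytic on $|z|\ge1$, including infinity, and has nonnegative real part on the circle. The maximum principle gives $\operatorname{Re}\Theta\ge0$ for $|z|>1$. Letting $z\to\lambda_j$ radially shows that $p_j\ge0$. So $\varpi_j=1$ whenever $p_j\ne0$.

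*The case $p_j=0$.* Now $\Theta(\lambda_j)=1-\mathrm i\Gamma(\varphi)$, where
$$\Gamma(\varphi):=\sum_{j'\ne j}p_{j'}\cot\frac{(j-j')\varphi}2 .$$
Choose intervals $s\le h$ whose phases tend to $\varphi$. By (11) and Hurwitz's theorem, $M_s$ has an eigenvalue $z\to\lambda_j$, and it satisfies
$$ze^{-\mathrm ijs\theta}-1=-\frac{2\rho_j}{\Theta(\lambda_j)+o(1)}.$$
The left side has negative real part. In the limit,
$$\operatorname{Re}\varpi_j\ge\Gamma(\varphi)\operatorname{Im}\varpi_j.\tag{12}$$

For $j=0$, the number $\varpi_0$ is real, so it equals $1$. For $j\ne0$, the support of $(p_{j'})$ is nonempty and symmetric, so it has a unique element $j'$ farthest from $j$. Hence $\Gamma$ has a simple pole at $2\pi/|j-j'|$ and is unbounded in both directions. Then (12) forces $\operatorname{Im}\varpi_j=0$, and thus $\varpi_j=1$. ∎

The residues may still have very different magnitudes. The next lemma provides coordinates in which all estimates are uniform. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $\mathcal J$, and let $g(\varphi):=\sum_j\rho_je^{\mathrm ij\varphi}$.

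**Lemma 7 (Adapted basis).** Under the conclusion of Lemma 6, there are a basis $g_0,\dots,g_n$ of $\mathcal T$ and positive numbers $\gamma_0=1,\gamma_1,\dots,\gamma_n,\vartheta$ with the following properties. All constants are independent of $K$.

1. $g_l(\varphi)=\gamma_l\big(\varphi^l/l!+O(|\varphi|^{l+1})\big)$.
2. $g(\cdot-\varphi)=\sum_l(-1)^lg_l(-\varphi)\,g_l$.
3. The matrix $\mathcal N$ of the map that subtracts the mean has bounded entries. Moreover, $\mathcal N_{nn}=\vartheta$ and $|\mathcal N_{ln}|+|\mathcal N_{nl}|\le C\sqrt\vartheta$.
4. $\gamma_l\le C\gamma_{l-1}$ for $l\ge1$, and $\gamma_n\le C\sqrt\vartheta\,\gamma_{n-1}$.

*Proof.* For $I\subset\mathcal J$, let $\rho_I=\prod_{j\in I}\rho_j$ and let $\Delta_I$ be the Vandermonde determinant of $I$. Put
$$D_l:=\sum_{|I|=l+1}\rho_I\Delta_I^2,\qquad D_{-1}:=1.$$
The symmetry $I\mapsto-I$ makes $D_l$ real. Since $|\arg\rho_I|\le\pi/3$, we have $D_l\ge\frac12\sum_{|I|=l+1}|\rho_I|\Delta_I^2>0$.

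Heine's formulas [13, Sec. 2.2] are algebraic identities and so remain valid for complex weights. They state that the monic polynomials
$$P_l(x):=\frac1{D_{l-1}}\sum_{|I|=l}\rho_I\Delta_I^2\prod_{j\in I}(x-j),\qquad0\le l\le n,\tag{13}$$
are orthogonal for the bilinear form $\langle P,Q\rangle=\sum_j\rho_jP(j)Q(j)$, with $\langle P_l,P_l\rangle=\gamma_l^2:=D_l/D_{l-1}$.

Formula (13) gives $|P_l(j)|\le C$. Multiplying it by $\rho_j$ and comparing the term $I$ with the term $I\cup\{j\}$ of $D_l$ gives $|\rho_jP_l(j)|\le2\gamma_l^2$. Hence the square matrix
$$O_{jl}:=\sqrt{\rho_j}\,P_l(j)/\gamma_l$$
has bounded entries and satisfies $O^\top O=I$. Define
$$g_l(\varphi):=(-\mathrm i)^l\sum_j\sqrt{\rho_j}\,O_{jl}\,e^{\mathrm ij\varphi}.$$
These functions are real because $\overline{P_l(j)}=(-1)^lP_l(-j)$.

By orthogonality, the derivatives of $g_l$ at $0$ of order below $l$ vanish, and $g_l^{(l)}(0)=\gamma_l$. Its Fourier coefficients are bounded by $2\gamma_l$. This proves 1).

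A polynomial with Fourier coefficients $\hat p_j$ has coordinates $\mathrm i^l\sum_jO_{jl}\hat p_j/\sqrt{\rho_j}$ in this basis. This proves 2) and gives
$$\mathcal N_{ll'}=\mathrm i^{l-l'}\sum_{j\ne0}O_{jl}O_{jl'}.$$
By (13), $\rho_jP_n(j)=\gamma_n^2/\prod_{j'\ne j}(j-j')$. So $O_{jn}^2$ is a positive multiple of $1/\rho_j$. Therefore
$$\vartheta:=\mathcal N_{nn}\ge\frac12\sum_{j\ne0}|O_{jn}|^2>0,$$
which proves 3).

Finally, $\langle xP_{l-1},P_l\rangle=\gamma_l^2$ gives $\gamma_l/\gamma_{l-1}=\sum_{j\ne0}jO_{j,l-1}O_{jl}$. This proves 4). ∎

### C. The optimal exponent for linear gains

**Theorem 4 (Linear gains).** For any $m$ and small $\varepsilon$, the gain $K=(I+F^\top F)^{-1}F^\top$ gives $H_{\rm lin}\ge c\varepsilon^{-1/(2\nu+1)}\mathcal L^{-b}$. For $m=1$, this exponent is optimal:
$$c\,\varepsilon^{-1/(2n+1)}\mathcal L^{-b}\le H_{\rm lin}\le C\varepsilon^{-1/(2n+1)}\mathcal L^{2b}.$$

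*Proof.* For the lower bound, take $N=\|\cdot\|$ in Section III-B. Then (7) is the stated gain. The premise of Definition 2 gives $\|\tilde y-y\|^2\le8\omega$. By (6), this norm has modulus $c\delta^{2\nu}$. Lemma 4 thus applies when $\varepsilon h^{2\nu+1}\psi(h)^{2\nu}\le c$, which gives the lower bound.

For the upper bound, let $m=1$ and suppose that $K$ tolerates a large $h$. Then $M_1,\dots,M_h$ are Schur, so Lemmas 6 and 7 apply. We construct a nonconvergent trajectory of a plant $(A_\zeta,B_\zeta)$ with small $\zeta$.

*Step 1: The sequence and the plant.* Let $\delta=\delta_h$. Update at exactly those times $t_k\ge0$ whose phase has a representative $\varphi_k\in[-\delta,\delta]$. By Lemma 2 and (2), there is $\kappa=c\psi(h)^{-2}$ such that $\kappa h\le s_k\le h$ and any $n+1$ consecutive phases are at least $\kappa\delta$ apart.

Put $w_l:=\gamma_l\delta^l$ and $\sigma:=w_n/\sqrt\vartheta$. By Lemma 7,
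$$w_0=1,\qquad w_l\le C\delta w_{l-1},\qquad\sigma\le C\delta w_{n-1}\le C\delta^n.$$
Choose $\zeta:=C_2\sigma^2/(\kappa h)$, with $C_2$ fixed in Step 3. Take $h$ so large that $C_2\delta\le\kappa$. Then $\eta_k:=e^{\zeta s_k}-1$ satisfies
$$C_2\sigma^2\le\eta_k\le2\sigma^2/\delta.\tag{14}$$
The constants in Steps 2 and 3 do not depend on $C_2$.

*Step 2: The recursion.* Define $p_k\in\mathcal T$ by
$$p_k(\varphi):=Ke^{(\varphi-\varphi_k)S}z_k-\rho_0u_k.$$
Then $p_k(\varphi_k)=0$. With $e_k:=u_{k+1}-u_k$, equation (3) gives
$$\tilde p_k:=p_k+\eta_k\mathcal Np_k,\qquad e_k=\tilde p_k(\varphi_{k+1}),\qquad p_{k+1}=\tilde p_k-e_k\,g(\cdot-\varphi_{k+1}).$$
Since every $\rho_j$ is nonzero, the map $x(0)\mapsto p_0$ is injective. Its range is therefore the $n$-dimensional space $\{p\in\mathcal T:p(0)=0\}$. Choose $x(0)$ so that $p_0=g_n$.

Fix $k$ and drop this index. Let $f=(f_-,f_n)\in\mathbb R^n\times\mathbb R$ be the coordinates of $p_k$, and put $a_l:=w_lf_l$. In coordinates, the recursion is
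$$\tilde f=f+\eta\mathcal Nf,\qquad f^+=\tilde f-ev,\qquad v_l:=(-1)^lg_l(-\varphi_{k+1}).$$
We have $\|f_-\|\le\|a\|/w_{n-1}$ and
$$\|\mathcal Nf\|\le C(\|f_-\|+\sqrt\vartheta|f_n|)\le C\|a\|/\sigma.$$
Since $n\ge2$, (14) gives
$$\eta\|\mathcal Nf\|\le C\delta\|a\|,\qquad\eta\|f_-\|^2\le C\delta\|a\|^2.\tag{15}$$

Both $v_l$ and $g_l(\varphi_{k+1})$ have the form $w_l\big((\varphi_{k+1}/\delta)^l/l!+O(\delta)\big)$. Consequently,
$$|e|\le C\|a\|,\qquad\tilde f^\top v=e+O(\delta\|a\|),\qquad\|v\|^2=1+O(\delta),\tag{16}$$
and
$$a^+=a-e\,(1,0,\dots,0)^\top+O(\delta\|a\|).\tag{17}$$

*Step 3: A Chetaev function.* Let $Q(f):=f_n^2-\|f_-\|^2=2f_n^2-\|f\|^2$. By Lemma 7, (14) and (15),
$$\begin{aligned}Q(\tilde f)-Q(f)&\ge2\eta\big(\vartheta f_n^2-C\sqrt\vartheta|f_n|\|f_-\|-C\|f_-\|^2\big)-\eta^2\|\mathcal Nf\|^2\\&\ge\eta\vartheta f_n^2-C\delta\|a\|^2\\&\ge C_2a_n^2-C\delta\|a\|^2 .\end{aligned}$$
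By (15), (16) and $|v_n|\le Cw_n$,
$$Q(f^+)-Q(\tilde f)\ge e^2-C|e||a_n|-C\delta\|a\|^2\ge\tfrac12e^2-C_3a_n^2-C\delta\|a\|^2 .$$
Choosing $C_2=C_3$ and adding the two inequalities gives
$$Q(f^+)-Q(f)\ge\tfrac12e^2-C\delta\|a\|^2.\tag{18}$$

*Step 4: Blocks of $n$ steps.* Let $a$ refer to the first index $k$ of a block, and put $\mathsf a(t):=\sum_la_lt^l/l!$. Iterating (17) and using $p_{k+i}(\varphi_{k+i})=0$ gives
$$\mathsf a(\varphi_{k+i}/\delta)=\sum_{i'=0}^{i-1}e_{k+i'}+O(\delta\|a\|),\qquad i=0,\dots,n.$$
The $n+1$ nodes lie in $[-1,1]$ and are at least $\kappa$ apart. By Lagrange interpolation, one of the left sides has absolute value at least $c\kappa^n\|a\|$. Since $\delta/\kappa^{2n}\to0$, for large $h$ we obtain
$$\sum_{i=0}^{n-1}e_{k+i}^2\ge c\kappa^{2n}\|a\|^2 .$$

By (16) and (17), the scaled coordinates remain $O(\|a\|)$ within the block. Summing (18) shows that $Q$ increases over the block by at least $(c\kappa^{2n}-C\delta)\|a\|^2\ge0$.

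Initially $Q=1$, so $\|f\|\ge1$ after every block. Hence $p_k\not\to0$, and therefore $x(t_k)\not\to0$. As $K$ tolerates $h$, the plant $(A_\zeta,B_\zeta)$ cannot belong to $\Sigma$. Thus
$$c\varepsilon\le\zeta\le C\psi(h)^{2n+2}h^{-2n-1}.$$
This fails for $h=\lceil C'\varepsilon^{-1/(2n+1)}\mathcal L^{2b}\rceil$ with $C'$ large, which proves the upper bound. ∎

## V. Example

**Example 1.** Consider a fundamental and its second harmonic, driven by one input:
$$S=\operatorname{diag}\{J,2J\},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad F=[1\ 0\ 1\ 0]^\top,\qquad\theta=\pi(\sqrt5-1).$$
Let $A_*=e^{\theta S}$ and $B_*=(I-A_*)F$. Then $n=\nu=4$ and $b=0$.

One eigenvalue of $A_*$ has argument $\pi(3-\sqrt5)>\pi/2$. By Theorem 3, no gain admits a common quadratic Lyapunov function for the intervals $1$ and $2$. Table I compares this with Theorems 2 and 4.

**Table I. Largest interval bound in Example 1 as $\varepsilon\to0$.**

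| Design class | Interval bound |
|---|---|
| Any gain, certified by a DLF with a common quadratic part | at most $1$ |
| The gain $K=\frac13[1\ 0\ 1\ 0]$ | $\Theta(\varepsilon^{-1/9})$ |
| Best static linear gain | $\Theta(\varepsilon^{-1/9})$ |
| Feedback (7) with the norm of Lemma 5 | at least $c\varepsilon^{-1/5}/\log(1/\varepsilon)$ |
| Any causal controller | at most $C\varepsilon^{-1/5}$ |

The obstruction in Theorem 1 is explicit here. For $q=[4\ \ 0\ {-1}\ \ 0]$,
$$q(I-e^{\varphi S})F=2(1-\cos\varphi)^2 .$$
An update made at phase distance $\delta$ from a predicted peak of $qx$ therefore changes the predicted value there by only $O(\delta^4)$ per unit change of input.

If each oscillator receives its own input, then $\nu=2$, and the optimal exponent over all controllers rises from $1/5$ to $1/3$.

## VI. Concluding Remarks

For undamped plants with harmonic modes, under Assumptions 1 and 2, the data-driven MSI grows with exponent $1/(\max\{\nu,2\}+1)$ in the inverse noise level. With one input, static linear gains reach exactly the exponent $1/(2n+1)$, and looped-functionals with a common quadratic part do not pass the Nyquist interval. In that case, reaching the limit set by the data requires changing both the certificate and the controller class.

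The logarithmic factors, the optimal linear exponent for several inputs, and plants with rationally independent frequencies are not settled here. Plants with integrators or damped modes, including the numerical benchmark of [1], lie outside Assumption 1.
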